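# The Score Distribution Sets the Cost of Tuning Smooth Loss Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Near the optimum, the scores from random search follow a power law whose exponent gives an effective number of hyperparameters, $\gamma$. The law predicts how random search progresses, but not what a better algorithm could achieve. We settle that question for loss surfaces on a $d$-dimensional box that have a bounded Hessian, an optimum not cut off by the boundary, and normal noise. Suppose the scores obey the law up to a constant factor, with $0<\gamma<d$. Without noise, matching the accuracy of $N$ random trials then takes $\Theta(N^{1-\gamma/d})$ training runs in the worst case. The optimal regret is the *product* of the known rates for random search and tree search. We also determine the worst-case cost up to constants at every noise level. With fixed noise it changes form at $\gamma=4$, where accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-2}\log\frac1\varepsilon\log\log\frac1\varepsilon)$ runs. Beyond power laws, consider tuners that must succeed on every smooth surface where $N$ random trials would. Their best possible cost on each individual surface is a single expectation over its score distribution, up to constants, an iterated logarithm, and the cost of measuring one configuration. Our constants depend on $d$ and on the parameters of the class, and the lower bounds need a constant factor of slack in the Hessian bound.

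## 1 Introduction

Training runs are expensive, so anyone who uses random search wants to know how much a cleverer tuner could save. Lourie et al. (2025) made one side of this comparison precise. They found that the best scores from random search follow a *noisy quadratic distribution*. The noise-free loss lands within $t$ of the optimum with probability proportional to $t^{\gamma/2}$, and random seeds add normal noise. Their estimates of $\gamma$ were 1 or 2, well below the nominal number of hyperparameters, $d$. They suggested that this structure might lead to more efficient algorithms.

Existing theory offers two guarantees, which point in opposite directions. Infinite-armed bandits use the fact that good configurations are common enough to sample, so they favor small $\gamma$. Tree search uses the fact that good configurations are rare enough to isolate, so it favors large $\gamma$. Each is optimal under its own assumptions. The noisy quadratic supplies both facts at once.

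We find the optimal cost when both facts hold. It is attained by drawing proposals as random search would, then training only those that a coarse-to-fine test cannot rule out. The table gives the exponent of $1/\varepsilon$ in the number of runs needed for accuracy $\varepsilon$, ignoring logarithms.

| | No noise | Fixed noise |
|---|---|---|
| Random proposals, with reruns (Carpentier & Valko, 2015) | $\frac\gamma2$ | $\max\{2,\frac\gamma2\}$ |
| Tree search (Munos, 2011; Wang et al., 2019) | $\frac{d-\gamma}2$ | $\frac{d-\gamma+4}2$ |
| **Optimal (Theorem 2)** | $\frac\gamma d\cdot\frac{d-\gamma}2$ | $\max\{2,\frac\gamma d\cdot\frac{d-\gamma+4}2\}$ |

Without noise, the optimal exponent is strictly below both earlier ones for every $0<\gamma<d$. With noise, this holds for $4<\gamma<d$. Our lower bounds cover every adaptive, randomized tuner, including Bayesian optimization. They hold even if the tuner knows the best possible loss, and even if the score law is accurate to any prescribed relative error.

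The power law is one case of a general principle. Theorem 1 expresses the cost of reliable tuning on each smooth surface through its score distribution. The arrangement of the good configurations within the search space does not enter.

> **What a better tuner can save.** Consider surfaces with a bounded Hessian and no optimum cut off by the boundary, whose scores show $\gamma<d$ effective hyperparameters. Without noise, $N$ random trials can be replaced by about $N^{1-\gamma/d}$ runs, and in the worst case by no fewer. The best possible saving is thus modest when $\gamma\ll d$.

## 2 A Theory Based on the Score Distribution

This section motivates and states the results. The tuner is in §3 and the proofs are in §A.

### 2.1 Formalizing Hyperparameter Search

The search space is $\mathbb X=[-\frac12,\frac12]^d$, with the uniform search distribution. Let $g$ be the expected loss, $\alpha=\min g$ the best possible loss, and $\Delta=g-\alpha$ the *gap*. A *run* at $x$ returns $g(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. A *tuner* chooses runs adaptively, possibly at random, and then returns any point of $\mathbb X$. A point is *$\varepsilon$-optimal* if its gap is at most $\varepsilon$. We describe the noise-free *score distribution* by
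$$V(t)=\operatorname{vol}\{x\in\mathbb X:\Delta(x)\le t\}.$$

We call $g$ *$L$-smooth* if it is twice continuously differentiable and
$$\|\nabla^2g\|\le L,\qquad \|\nabla g\|^2\le 2L\Delta \tag{1}$$
throughout $\mathbb X$. The second condition is what we mean by an optimum not cut off by the boundary. It follows from the first whenever $g$ extends to $\mathbb R^d$ with the same Hessian bound and the same infimum: take a gradient step of length $\|\nabla g\|/L$ (Glaeser, 1963). Convex quadratics with an unconstrained minimizer in $\mathbb X$ qualify. We assume neither convexity nor a unique optimum.

By (1), $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz. Hence $\Delta\le Ld/2$, and
$$\Delta(x)\le 2\Delta(y)+L\|x-y\|^2. \tag{2}$$

In suitable units of loss, the quadratic distribution of Lourie et al. (2025) is $V(t)=t^{\gamma/2}$. Fix a tolerance $K>1$ and a threshold $\theta\in(0,1)$ for the asymptotic regime. Let $\mathcal Q$ be the class of $L$-smooth surfaces with
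$$K^{-1}t^{\gamma/2}\le V(t)\le Kt^{\gamma/2}\qquad(0<t\le\theta). \tag{3}$$
Let $n^*(\varepsilon,\sigma)$ be the smallest budget of runs with which some tuner returns an $\varepsilon$-optimal point with probability at least $0.9$ on every $g\in\mathcal Q$.

### 2.2 The Deterministic Case

We begin with an informal argument. Random search needs $N\approx\varepsilon^{-\gamma/2}$ trials because the $\varepsilon$-optimal set has volume $1/N$. That volume fits in one cube of side $N^{-1/d}$. Across such a cube, a bounded Hessian allows the loss to dip by about $\delta=N^{-2/d}$.

The target can therefore hide anywhere the gap is at most about $\delta$. This region has room for
$$N\,V(\delta)\approx N^{1-\gamma/d}$$
such cubes, and a tuner must look inside a constant fraction of them.

That many runs also suffice. Tree search can isolate the region where the gap is at most about $\delta$ at this cost. Only a fraction $V(\delta)$ of the $N$ random proposals fall in that region, and we can afford to train them all.

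Solving for $\varepsilon$, the regret after $n$ runs is
$$n^{-2/\gamma}\cdot n^{-2/(d-\gamma)}.$$
The first factor is the rate of random search and the second is the rate of tree search.

### 2.3 The Stochastic Case

With noise, ruling out a place whose gap is $t$ takes about $1+\sigma^2/t^2$ runs. At that gap, smoothness leaves about $(L/t)^{d/2}$ distinct places per unit volume. We never need to examine more than $N$ per unit volume. This suggests the cost
$$\mathcal C(g)=\int_{\mathbb X}\min\Big\{N,\Big(\frac{L}{\Delta(x)+\varepsilon}\Big)^{d/2}\Big\}\Big(1+\frac{\sigma^2}{(\Delta(x)+\varepsilon)^2}\Big)\,dx, \tag{4}$$
which depends on $g$ only through $V$.

If $V(\varepsilon/4)\ge1/N$, then $N$ random trials contain an $\varepsilon/4$-optimal point with probability at least $1-1/e$. Call a tuner *$(L,N,\varepsilon)$-reliable* if, on every $L$-smooth surface with $V(\varepsilon/4)\ge1/N$, it stops and returns an $\varepsilon$-optimal point with probability at least $0.9$.

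**Theorem 1 (the cost on each surface).** *There are constants $c,C>0$ depending only on $d$, and an absolute constant $C_1$, such that the following hold for all $\sigma\ge0$, $N\ge1$ and $0<\varepsilon\le L$.*

*(a) Let $\ell=1$ if $\sigma=0$, and $\ell=\log\log(16L/\varepsilon)$ otherwise. There is a tuner, given $L,N,\varepsilon,\sigma$, with the following guarantee on every $L$-smooth $g$ with $V(\varepsilon/4)\ge1/N$. With probability at least $0.9$, it returns an $\varepsilon$-optimal point after at most $C\ell\,\mathcal C(g)$ runs.*

*(b) Take any $(C_1L,N,\varepsilon)$-reliable tuner and any $L$-smooth $g$. If the tuner stops within $T$ runs on $g$ with probability at least $1/2$, then*
$$T\ge c\,\mathcal C(g)-2(1+\sigma^2/\varepsilon^2).$$

Using $C_1L$ in part (a) changes (4) by at most a factor $C_1^{d/2}$, so the two parts compare like with like. The subtracted term is, up to a constant, the cost of measuring one configuration to accuracy $\varepsilon$.

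Part (b) charges a tuner for ruling out surfaces whose score distributions may differ from that of $g$. The next theorem shows that, in the worst case, knowing the score law in advance does not help.

**Theorem 2 (the cost under the noisy quadratic law).** *Fix $d$, a real $\gamma\in(0,d)$, $K>1$ and $\theta\in(0,1)$. Fix $L\ge L_0(d,\gamma,K,\theta)$. For all sufficiently small $\varepsilon$ and all $\sigma\ge0$,*
$$n^*(\varepsilon,\sigma)\asymp\varepsilon^{-\frac{\gamma(d-\gamma)}{2d}}+\sigma^2\cdot\begin{cases}\varepsilon^{-2},&\gamma<4,\\[2pt] \varepsilon^{-2}\log\frac1\varepsilon\,\log\log\frac1\varepsilon,&\gamma=4,\\[2pt] \varepsilon^{-\frac{\gamma(d-\gamma+4)}{2d}},&\gamma>4.\end{cases}$$
*The constants and the threshold for $\varepsilon$ depend only on $d,\gamma,K,\theta,L$. The lower bound holds even if $\alpha$ is known.*

The case $\gamma=4$ also shows that the factor $\ell$ in Theorem 1 cannot be dropped when $d>4$ (§A.6).

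### 2.4 Applying the Theory in Practice

Lourie et al. (2025, Appendix D) estimate $\gamma=1$ for language models with five hyperparameters, and $\gamma=2$ for vision models with seven. Treating all of these as continuous and ignoring constants, Theorem 2 gives noise-free costs of $N^{4/5}$ and $N^{5/7}$. At fixed noise both cases have $\gamma<4$, so their cost is $\varepsilon^{-2}$. Infinite-armed bandit algorithms reach this rate with no use of geometry. We report no new experiments.

These bounds describe what follows from smoothness and the measured scores. A surface *known* to be quadratic is easier, since $O(d^2)$ exact runs determine it. The scores cannot supply that knowledge, however. The surface $\|x\|^{2d/\gamma}$ has an exact quadratic score law near its optimum, although its Hessian there is zero.

Assuming more derivatives does not change the picture when $\gamma\ll d$.

**Proposition 3.** *Let $s\ge2$ be an integer with $s\gamma<2d$. Restrict $\mathcal Q$ to $C^s$ surfaces whose partial derivatives of order $s$ are bounded by $L$, where $L\ge L_0(d,\gamma,K,\theta,s)$. With $N=\varepsilon^{-\gamma/2}$ and $\varepsilon$ sufficiently small,*
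$$N^{1-\frac{s\gamma}{2d}}\lesssim n^*(\varepsilon,0)\lesssim N^{1-\frac{s\gamma}{2d+s\gamma}},$$
*with constants depending only on $d,\gamma,K,\theta,s,L$.*

These two exponents differ, and we do not determine the exact one for $s>2$.

## 3 Screening Random Search

A *level-$j$ cube* is one of the $2^{jd}$ cubes of side $2^{-j}$ that partition $\mathbb X$. Put $t_j=Ld\,4^{-j}$, and let $J$ be the first level with $t_J\le\varepsilon/4$. Since $\varepsilon\le L$, we have $t_j>\varepsilon/16$ for all $j\le J$.

The tuner visits a set of levels $\mathcal J\subseteq\{0,\dots,J\}$ containing $0$ and $J$. It uses failure probabilities $p_j$ with $\sum_jp_j\le1/150$. We choose both in the proofs. Let $q=2^{-d}/34$.

1. Draw $\lceil4N\rceil$ independent uniform *proposals*, without training them.
2. For each $j\in\mathcal J$, in increasing order:
   - The *candidates* are the level-$j$ cubes that contain a proposal and lie in a cube kept at the previous visited level. At level 0 the only candidate is $\mathbb X$. Represent each candidate by its first proposal.
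   - Use median elimination (Lemma A.1) to pick a representative $z_j$ whose loss is within $t_j$ of the best representative's, with failure probability at most $p_j$.
   - Average fresh runs at each representative to get an estimate $\hat g$. Use enough runs that each estimate errs by more than $t_j$ with probability at most $\min\{p_j,q\}$.
   - Keep the cubes whose representatives satisfy $\hat g\le\hat g(z_j)+11t_j$.
3. Return $z_J$.

At coarse levels many proposals share a cube, and the procedure acts as tree search. At fine levels most proposals have their own cubes, and it races them against each other. Only one good proposal has to survive, so the analysis needs no union bound over cubes.

## 4 Related Work

Bergstra & Bengio (2012) attributed the success of random search to low effective dimension. Lourie et al. (2025; 2026) measure that dimension from the score distribution. Random embeddings exploit a different property: that the loss is constant along a linear subspace (Wang et al., 2016; Cartis et al., 2021).

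Infinite-armed bandits model a search space by its score distribution alone. For tail exponent $\gamma/2$, Carpentier & Valko (2015) obtain the cost $\varepsilon^{-\max\{2,\gamma/2\}}$ up to logarithms. The threshold at $\gamma=4$ is already present in their result. Aziz et al. (2018) study the fixed-confidence problem. These models have no geometry, so their lower bounds need not hold on smooth surfaces.

Tree search has guarantees in terms of the size of near-optimal sets (Kleinberg et al., 2008; Bubeck et al., 2011; Munos, 2011). Wang et al. (2019) prove local minimax rates in terms of the growth of $V$. Lower bounds in this literature hide the optimum in a very small region, which the lower inequality in (3) forbids.

Closest to Theorem 1 are the integral formulas for certified Lipschitz optimization (Hansen et al., 1991; Bachoc et al., 2021) and their noisy versions (de Montbrun & Gerchinovitz, 2024; Zhao, 2026). Formula (4) with $N=\infty$ is their analogue for smooth surfaces. The cutoff at $N$ is what produces the new exponents.

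Our proofs borrow several ideas. Screening uniform proposals by a smoothness bound comes from LIPO (Malherbe & Vayatis, 2017). Eliminating against a leader found by median elimination comes from Karnin et al. (2013), building on Even-Dar et al. (2006). The iterated logarithm in §A.6 adapts the disjoint-time-window argument of Farrell (1964), which Chen et al. (2017) developed for best-arm identification.

## 5 Conclusion

For surfaces satisfying (1), the score distribution governs the cost of the best reliable tuner as well as the cost of random search. Under the noisy quadratic law with $0<\gamma<d$, we determined the worst-case cost up to constants at every noise level. Without noise, the ratio of effective to nominal hyperparameters, $\gamma/d$, is exactly the exponent of the best possible saving.

Our upper-bound constants grow at least exponentially with $d$, and the tuner takes $L$, $N$ and $\sigma$ as inputs. Finding the right dependence on $d$, and the exact exponent under higher smoothness, remain open.

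## A Proofs & Theorems

In §A.1 and §A.4, implicit constants depend only on $d$. In the proofs of Theorem 2 and Proposition 3 they may depend on the fixed parameters of the class, but never on $\varepsilon$ or $\sigma$.

### A.1 The Cost of Screening

We first recall median elimination, in the form we need.

**Lemma A.1 (Even-Dar et al., 2006).** *Given $m$ points, $t>0$ and $p\le1/2$, one can select a point whose loss is within $t$ of the best of them, with probability at least $1-p$, in $O(m(1+\sigma^2t^{-2}\log\frac1p))$ runs.*

*Proof.* In round $i\ge1$ put $u_i=\frac t4(\frac34)^{i-1}$. Average enough runs at each survivor that its average errs by more than $u_i/2$ with probability at most $p2^{-i}/3$. Keep the better half, rounded up, and stop when one point remains.

Suppose the best surviving loss rises by more than $u_i$. Then either the best survivor's average erred, or at least half of the averages did. By Markov's inequality this has probability at most $p2^{-i}$. Now use $\sum u_i=t$. Round $i$ has $O(m2^{-i})$ survivors while $u_i^{-2}$ grows as $(16/9)^i$, so the costs sum as claimed. ∎

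For $x\in\mathbb X$ and $j\in\mathcal J$, define
$$k_j(x)=\#\{i\in\mathcal J:\ i<j,\ 47t_i<\Delta(x)\}.$$

**Proposition A.2.** *Let $g$ be $L$-smooth with $V(\varepsilon/4)\ge1/N$. With probability at least $0.9$, the tuner of §3 returns an $\varepsilon$-optimal point and its number of runs is at most a constant times*
$$\sum_{j\in\mathcal J}\min\{2^{jd},N\}\Big(1+\frac{\sigma^2}{t_j^2}\log\frac1{p_j}\Big)\int_{\mathbb X}q^{k_j(x)}\,dx. \tag{5}$$

*Proof.* With probability at least $1-e^{-4}$, some proposal has gap at most $\varepsilon/4$. Call the first one $x^\circ$. Let $G$ be the event that $x^\circ$ exists and that, at every visited level:

- median elimination succeeds;
- the estimate at $z_j$ errs by at most $t_j$;
- if the cube containing $x^\circ$ is a candidate, its estimate errs by at most $t_j$.

The estimates use fresh runs, so $\mathbb P(G^c)\le e^{-4}+3/150<0.04$.

*Correctness.* Assume $G$, and suppose the cube of $x^\circ$ is a candidate at level $j$. By (2), its representative has gap at most $\varepsilon/2+t_j\le9t_j$. Its estimate is then at most $\alpha+10t_j$, while $\hat g(z_j)\ge\alpha-t_j$. So the cube is kept. By induction it is a candidate at every visited level, and
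$$\Delta(z_j)\le\varepsilon/2+2t_j.$$
In particular $\Delta(z_J)\le\varepsilon$. Also $\Delta(z_j)\le10t_j$, so the threshold for keeping a cube is at most $\alpha+22t_j$.

*Cost.* Condition on the proposals. Fix a level-$j$ cube $Q$ and a point $x\in Q$, and let $i$ be a level counted by $k_j(x)$. By (2), the representative of the level-$i$ cube containing $Q$ has gap above $23t_i$. On $G$, that cube is kept only if its estimate errs by more than $t_i$. Given the past, this has probability at most $q$. Therefore
$$\mathbb P(G,\ Q\text{ is a candidate}\mid\text{proposals})\le\inf_{x\in Q}q^{k_j(x)}\le2^{jd}\int_Qq^{k_j(x)}\,dx.$$

The left side is zero unless $Q$ contains a proposal, which has probability at most $5\min\{1,N2^{-jd}\}$. Each candidate costs $O(1+\sigma^2t_j^{-2}\log\frac1{p_j})$ runs. Summing over $Q$ and $j$ bounds $\mathbb E[\text{runs}\cdot\mathbf 1_G]$ by a constant times (5). By Markov's inequality, the probability that $G$ holds and the runs exceed 25 times this bound is at most $0.04$. ∎

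**Proof of Theorem 1(a).** Let $j_N$ be the least $j\ge0$ with $2^{jd}\ge N$. Take $p_j=1/(150(J+1))$ and
$$\mathcal J=\{j\le J:\ j\le j_N,\text{ or }t_j\le\sigma,\text{ or }j=J\}.$$
Put $a_j=\min\{2^{jd},N\}(1+\sigma^2/t_j^2)$, which is nondecreasing in $j$. It has two further properties.

First, $a_{i'}\le17\cdot2^da_i$ for consecutive visited levels $i<i'$. This is immediate if $i'=i+1$. Otherwise $i\ge j_N$ and $t_{i'-1}>\sigma$, so $a_{i'}\le17N\le17a_i$.

Second, $\sum_{i\in\mathcal J,\,i\le j}a_i\le6a_j$. Indeed, $a_i$ at least doubles along the levels $i<j_N$, and along the levels with $t_i\le\sigma$. At most two other levels are visited.

Fix $x$, and let $j(x)$ be the last visited level with $47t_j\ge\Delta(x)$. It exists because $\Delta\le t_0$. The $r$-th visited level after $j(x)$ has $k_j(x)=r-1$. Since $17\cdot2^dq=1/2$, the two properties give
$$\sum_{j\in\mathcal J}a_jq^{k_j(x)}\lesssim a_{j(x)}.$$
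Moreover, $t_{j(x)}\ge\max\{\Delta(x)/47,\varepsilon/16\}\ge(\Delta(x)+\varepsilon)/63$, and $2^{jd}=(Ld/t_j)^{d/2}$. Thus $a_{j(x)}$ is at most a constant times the integrand in (4).

Finally, $\log(1/p_j)\lesssim\log\log(16L/\varepsilon)$, and this factor disappears from (5) when $\sigma=0$. So (5) is at most a constant times $\ell\,\mathcal C(g)$. ∎

### A.2 The Upper Bound in Theorem 2

Take $N=K(4/\varepsilon)^{\gamma/2}$, so that $V(\varepsilon/4)\ge1/N$. Visit all levels $0,\dots,J$. For a level $j_0$ chosen below, take
$$p_j=\frac1{400(1+|j-j_0|)^2}.$$

By (3) and $V\le1$, we have $V(t)\lesssim t^{\gamma/2}$ for all $t>0$. If $k_j(x)=r$, then $\Delta(x)\le47\cdot4^{r+1}t_j$. As $q2^\gamma\le1/34$,
$$\int_{\mathbb X} q^{k_j(x)}\,dx\lesssim\sum_{r\ge0}q^r(4^rt_j)^{\gamma/2}\lesssim t_j^{\gamma/2}.$$
With $b_j=\min\{2^{jd},N\}\,t_j^{\gamma/2}$, the cost (5) is therefore at most a constant times
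$$\sum_{j\le J}b_j+\sigma^2\sum_{j\le J}\frac{b_j}{t_j^2}\log(2+|j-j_0|). \tag{6}$$

We have $t_{j_N}\asymp\varepsilon^{\gamma/d}$, so $j_N<J$ for small $\varepsilon$. Up to constants, $b_j$ grows geometrically until $j_N$ and decays geometrically afterward. The first sum is thus of order
$$b_{j_N}\asymp\varepsilon^{-\gamma(d-\gamma)/(2d)}.$$
The terms $b_j/t_j^2$ grow geometrically until $j_N$, and equal $Nt_j^{\gamma/2-2}$ afterward.

- If $\gamma<4$, they keep growing geometrically. With $j_0=J$, the second sum is $O(\varepsilon^{-2})$.
- If $\gamma>4$, they decay geometrically after $j_N$. With $j_0=j_N$, the second sum is $O(b_{j_N}t_{j_N}^{-2})=O(\varepsilon^{-\gamma(d-\gamma+4)/(2d)})$.
- If $\gamma=4$, each is $O(\varepsilon^{-2})$. With $j_0=J$, the second sum is $O(\varepsilon^{-2}J\log J)$, and $J\asymp\log(1/\varepsilon)$.

Stopping the tuner when it exceeds the resulting bound gives a fixed budget, with success probability at least $0.9$. ∎

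### A.3 Two Tools for Lower Bounds

Call a $C^2$ function $f$ *$L$-regular* if $f\ge0$, $\|\nabla^2f\|\le L$ and $\|\nabla f\|^2\le2Lf$. A surface is $L$-smooth exactly when its gap is $L$-regular.

**Lemma A.3 (gluing).** *Let $\chi:\mathbb R^d\to[0,1]$ be smooth, with $\|\nabla^2\chi\|\le b/r^2$. Let $f_0,f_1$ be $L$-regular on $\mathbb X$, and at most $aLr^2$ on the support of $\chi$. Then $f=(1-\chi)f_0+\chi f_1$ is $4(1+ab)L$-regular.*

*Proof.* We need only consider the support of $\chi$. The gradient-step argument after (1), applied to $\chi$ and to $1-\chi$, gives
$$\|\nabla\chi\|^2\le2br^{-2}\min\{\chi,1-\chi\}.$$
Write $\nabla f=[(1-\chi)\nabla f_0+\chi\nabla f_1]+(f_1-f_0)\nabla\chi$. By convexity, the bracket has squared norm at most $2Lf$. The last term has squared norm at most
$$aLr^2(f_0+f_1)\cdot2br^{-2}\min\{\chi,1-\chi\}\le2abLf.$$
So $\|\nabla f\|^2\le4(1+ab)Lf$.

Also $\|\nabla\chi\|\le\sqrt b/r$ and $\|\nabla f_i\|\le\sqrt{2a}\,Lr$. The product rule gives $\|\nabla^2f\|\le(1+4\sqrt{2ab}+ab)L\le4(1+ab)L$. ∎

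**Lemma A.4 (change of measure).** *Suppose $g'=g$ outside disjoint sets $B_i$, and $|g'-g|\le D_i$ on $B_i$. For a tuner making a bounded number of runs, let $n_i$ be its expected number of runs in $B_i$ under $g$. Put $w_i=1+\sigma^2/D_i^2$. If $\sum_in_i/w_i\le1/50$, then every event $E$ satisfies $\mathbb P_{g'}(E)\ge\mathbb P_g(E)-0.14$.*

*Proof.* Halt the tuner just before its first run in a set with $D_i\ge\sigma$. These sets have $w_i\le2$, so under $g$ the halt occurs with probability at most $0.04$.

By the chain rule, the Kullback–Leibler divergence from the law of the halted transcript under $g$ to its law under $g'$ is at most
$$\sum_{i:\,D_i<\sigma}\frac{n_iD_i^2}{2\sigma^2}\le\sum_i\frac{n_i}{w_i}\le\frac1{50}.$$
Pinsker's inequality bounds their total variation distance by $0.1$. Apply this to the event that $E$ occurs without a halt. ∎

### A.4 Proof of Theorem 1(b)

*Discretizing the cost.* Let $r(x)=\frac14\sqrt{(\Delta(x)+\varepsilon)/L}$. This function is $\frac14$-Lipschitz, bounded away from zero, and bounded above in terms of $d$. Choose a maximal disjoint family of balls $B_i=B(x_i,r_i)$ with $x_i\in\mathbb X$ and $r_i=r(x_i)$. The family is finite. Put
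$$v_i=\operatorname{vol}(\mathbb X\cap B(x_i,r_i/2))\asymp r_i^d,\qquad D_i=50Lr_i^2,\qquad w_i=1+\sigma^2/D_i^2.$$
On $B_i$ we have $r\le\frac54r_i$, and so $\Delta+2\varepsilon\le D_i$. Also $w_i\le\bar w:=1+\sigma^2/\varepsilon^2$.

By maximality, every $x\in\mathbb X$ has an $i$ with $\|x-x_i\|\le r(x)+r_i$. The Lipschitz bound then gives $\frac35\le r(x)/r_i\le\frac53$ and $\|x-x_i\|\le3r_i$. Hence
$$\mathcal C(g)\lesssim\sum_i\min\{1,Nv_i\}\,w_i. \tag{7}$$

*Alternative surfaces.* Let $\chi_i$ be a rescaling of a fixed radial cutoff, supported in $B_i$ and equal to 1 on $B(x_i,r_i/2)$. For a set of indices $S$ with $\sum_{i\in S}v_i\ge1/N$, define
$$g_S=\alpha-2\varepsilon+\Big(1-\sum_{i\in S}\chi_i\Big)(\Delta+2\varepsilon).$$
By Lemma A.3, $g_S$ is $C_1L$-smooth for an absolute constant $C_1$. It attains its minimum on a set of volume at least $1/N$, so the tuner must succeed on it. It agrees with $g$ outside the balls in $S$ and differs by at most $D_i$ on $B_i$. All its $\varepsilon$-optimal points lie in those balls.

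*Counting runs.* Truncate the tuner after $T$ runs. Under $g$, let $n_i$ be its expected number of runs in $B_i$. Let $\pi_i$ be the probability that it stops in time and returns a point of $B_i$. Put $c_i=n_i/w_i+\pi_i$.

Every $S$ as above has $\sum_{i\in S}c_i>1/50$. Otherwise, consider the event that the tuner stops in time and returns a point outside the balls in $S$. It has probability at least $0.48$ under $g$, hence at least $0.34$ under $g_S$ by Lemma A.4. This contradicts reliability.

Call $i$ *neglected* if $c_i\le\min\{1,Nv_i\}/100$. The neglected indices satisfy $\sum Nv_i<1$. If not, take a minimal subset $S$ of them with $\sum_SNv_i\ge1$. Minimality gives $\sum_S\min\{1,Nv_i\}\le2$, so $\sum_Sc_i\le1/50$, a contradiction. It follows that
$$T+\bar w\ \ge\ \sum_ic_iw_i\ \ge\ \frac1{100}\Big(\sum_i\min\{1,Nv_i\}\,w_i-\bar w\Big).$$
Together with (7), this proves the theorem. ∎

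### A.5 Moving the Optimum While Keeping the Score Law

We now prove the lower bound of Theorem 2, apart from the iterated logarithm at $\gamma=4$. Put $\kappa=(1-1/K)/2$. A relative error of at most $2\kappa$ in $V(t)$ is enough for (3).

*A reference surface.* Choose a norm $|\cdot|$, smooth away from zero, whose ball of radius $\rho$ has volume $\rho^d$ and lies in $\mathbb X$ whenever $\rho^d\le\theta^{\gamma/2}$. A multiple of an $\ell_k$ norm works when $k$ is large and even. Let
$$\nu=2d/\gamma>2,\qquad f(x)=|x|^\nu.$$
Then $\operatorname{vol}\{f\le t\}=t^{\gamma/2}$ for $t\le\theta$. By homogeneity, $\|\nabla^2f\|\lesssim|x|^{\nu-2}$ and $\|\nabla f\|^2\lesssim|x|^{\nu-2}f$. So $f$ and its translates by points of $\mathbb X$ are $O(1)$-regular on $\mathbb X$.

*The family.* Define $h$ by $h^\nu=2\varepsilon$, and put $\delta=h^2$. Fix a small $\eta\le1$ and a large $R\ge5$. Let $\chi$ be the rescaling by $h$ of a fixed smooth cutoff, equal to 1 on $\{|x|\le h\}$ and supported in $B_0=\{|x|\le(1+\eta)h\}$. Write $\chi_z$ and $B_z$ for their translates by $z$.

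Take a fixed lattice with minimum distance at least 5 in $|\cdot|$, and scale it by $h$. Let $Z$ be its set of points with
$$Rh\le|z|\le\delta^{1/\nu}.$$
Note that $R_\varepsilon:=\delta^{1/\nu}/h\to\infty$. For small $\varepsilon$, the balls $B_0$ and $B_z$, $z\in Z$, are disjoint and lie in $\mathbb X$. Fill in the optimum of $f$, then put a copy of it at $z$:
$$\bar f=(1-\chi)f+\chi\delta,\qquad g_z=(1-\chi_z)\bar f+\chi_zf(\cdot-z).$$

We have $\bar f\ge2\varepsilon$ everywhere and $\min g_z=0$. All $\varepsilon$-optimal points of $g_z$ therefore lie in $B_z$. On that ball,
$$|g_z-\bar f|\le D_z:=(2|z|)^\nu.$$
Every function being glued is at most $2^\nu h^2$ on the relevant ball. Lemma A.3 thus makes $g_z$ $L_0$-smooth, with $L_0$ independent of $\varepsilon$.

*The score law.* Compare the sublevel volumes of $g_z$ and $f$ at a level $t\le\theta$. The surfaces agree outside $B_0\cup B_z$. The values of $g_z$ on $\{|x-z|\le h\}$ are those of $f$ on $\{|x|\le h\}$. Two discrepancies remain.

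- The two transition shells have total volume $\zeta h^d$, where $\zeta=2((1+\eta)^d-1)$. Both surfaces are at least $h^\nu$ there. So the shells matter only when $t^{\gamma/2}\ge h^d$.
- The value $\delta$ on $\{|x|\le h\}$ replaces the values of $f$ on $\{|x-z|\le h\}$. This changes the volume by at most $h^d$. All these values are at least $(Rh/2)^\nu$, so the change matters only when $t^{\gamma/2}\ge(Rh/2)^d$.

The relative error is at most $\zeta+(2/R)^d$. Choose $\eta$ and $R$ to make this at most $\kappa$. Then every $g_z$ lies in $\mathcal Q$.

*Counting runs.* Take a tuner with budget $n$ that succeeds on $\mathcal Q$, and run it on $\bar f$. Let $n_z$ be its expected number of runs in $B_z$, and put $w_z=1+\sigma^2/D_z^2$.

For all but at most one $z$, its output lies outside $B_z$ with probability at least $1/2$. Under $g_z$ this probability must be at most $0.1$, so Lemma A.4 forces $n_z>w_z/50$. Since $Z=-Z$ and $w_z=w_{-z}$, dropping one site loses at most half the total weight. Counting lattice points in dyadic shells gives
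$$n\ge\frac1{100}\sum_{z\in Z}w_z\asymp R_\varepsilon^d+\frac{\sigma^2}{\varepsilon^2}\int_R^{R_\varepsilon}\rho^{\,d(1-4/\gamma)-1}\,d\rho.$$

Here $R_\varepsilon^d=h^{\gamma-d}\asymp\varepsilon^{-\gamma(d-\gamma)/(2d)}$. The second term has order $\sigma^2\varepsilon^{-2}$ when $\gamma<4$, and $\sigma^2\varepsilon^{-2}\log\frac1\varepsilon$ when $\gamma=4$. When $\gamma>4$, it has order
$$\sigma^2R_\varepsilon^d\,\delta^{-2}\asymp\sigma^2\varepsilon^{-\gamma(d-\gamma+4)/(2d)}.$$
This proves Theorem 2 for $\gamma\ne4$. ∎

### A.6 The Critical Case

Let $\gamma=4$ and $\sigma>0$. It remains to show that $n\gtrsim\sigma^2\varepsilon^{-2}\log\frac1\varepsilon\log\log\frac1\varepsilon$. We add decoys of random depths, so that a site's location no longer reveals how many runs are needed to reject it.

*The decoys.* Keep the notation of §A.5, where now $h^d=4\varepsilon^2$. Let
$$Z'=\{z\in Z:|z|\ge\delta^{1/\nu}/2\},\qquad M=|Z'|\asymp(\delta/\varepsilon)^2.$$
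On the balls of $Z'$ we have $\bar f\ge4^{-\nu}\delta$. For a large constant $\Lambda\ge2^\nu$, put
$$m=\lfloor\tfrac12\log_2(\delta/\varepsilon)\rfloor\asymp\log\tfrac1\varepsilon,\qquad y_j=\Lambda2^j\varepsilon\quad(1\le j\le m).$$
For small $\varepsilon$, we have $y_m\le4^{-\nu}\delta$ and $\sum_{j\le m}4^j\le M$.

Independently give each site in $Z'$ the label $j$ with probability $4^j/M$, and leave it blank with the remaining probability. At a site $z$ with label $j$, replace $\bar f$ by $(1-\chi_z)\bar f+\chi_zy_j$.

Now single out a uniformly random site $z\in Z'$, leaving the other labels random. Let $\mathbb P_j$ be the law of the experiment when $z$ has label $j$. Let $\mathbb P_*$ be the law when $z$ instead holds the optimum, as in $g_z$. Let $T$ count the runs in $B_z$, and let $O$ be the event that the output lies in $B_z$.

*The planted surface is usually in $\mathcal Q$.* Its smoothness follows from Lemma A.3 as before. By Chebyshev's inequality, with probability at least $1-\sum_j4^{-j}/36>0.99$, no label $j$ occurs more than $7\cdot4^j$ times.

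On a ball labeled $j$, both the old and the new values are at least $y_j$. The decoys therefore change $V(t)$ by at most
$$\sum_{j:\,y_j\le t}7\cdot4^j(2h)^d\le10\cdot2^{d+2}\,t^2/\Lambda^2.$$
For large $\Lambda$ this is at most $\kappa t^2$, and the surface lies in $\mathcal Q$. Its $\varepsilon$-optimal points all lie in $B_z$, so $\mathbb P_*(O)\ge0.89$.

*Two consequences of the budget.* Run the tuner with every label random and no planted optimum. It makes at most $n$ runs and returns one point. Summing over sites and labels gives
$$\sum_j4^j\,\mathbb E_jT\le n,\qquad\sum_j4^j\,\mathbb P_j(O)\le1. \tag{8}$$

Put $u_j=\sigma^2/y_j^2$, so that $4^ju_j=\sigma^2/(\Lambda\varepsilon)^2$. Suppose, for contradiction, that
$$n\le\frac1{42}\cdot\frac{\sigma^2}{\Lambda^2\varepsilon^2}\,m\log m.$$
By (8), at least half of the labels satisfy $\mathbb E_jT\le\frac1{21}u_j\log m$. Call these labels *cheap*. By Markov's inequality, a cheap label has
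$$\mathbb P_j\big(T>\tfrac{10}{21}u_j\log m\big)\le0.1. \tag{9}$$

*Each cheap label claims a time window.* Given $z$ and the other labels, the surfaces under $\mathbb P_j$ and $\mathbb P_*$ differ only on $B_z$, and there by at most $y_j$. Halt the tuner just before its number of runs in $B_z$ would exceed $\tau$. The halted experiments, including $z$ and the other labels, then satisfy
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_*)\le\frac{\tau}{2u_j}. \tag{10}$$
Every event contained in $\{T\le\tau\}$ is determined by the halted experiment.

First take $\tau=u_j/100$. Pinsker's inequality and (8) give
$$\mathbb P_j(T\le u_j/100)\le\mathbb P_j(O)+\mathbb P_*(O^c)+0.05\le0.41.$$
Combining this with (9), for cheap $j$ the event
$$A_j=\big\{u_j/100<T\le\tfrac{10}{21}u_j\log m\big\}$$
has $\mathbb P_j(A_j)\ge0.49$.

Next take $\tau=\frac{10}{21}u_j\log m$ in (10). The data processing inequality gives
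$$0.49\log\frac1{\mathbb P_*(A_j)}-\log2\le\frac5{21}\log m,$$
so $\mathbb P_*(A_j)\ge m^{-1/2}/5$. Summing over cheap labels,
$$\sum_j\mathbb P_*(A_j)\ge\sqrt m/10.$$

But consecutive $u_j$ differ by a factor of 4, so any value of $T$ lies in only $O(\log\log m)$ of the windows. This is a contradiction for large $m$, and completes the proof of Theorem 2. All hard surfaces have minimum zero, so knowing $\alpha$ does not help. ∎

*The factor $\ell$ is necessary.* Take $g\in\mathcal Q$ and $N$ as in §A.2. Splitting (4) by the size of the gap bounds $\mathcal C(g)$ by a constant times (6) without its logarithmic weights. For $\gamma=4<d$ and fixed $\sigma>0$, this is $O(\varepsilon^{-2}\log\frac1\varepsilon)$. Theorem 1(a) with $\ell=o(\log\log\frac1\varepsilon)$ would therefore contradict Theorem 2.

### A.7 Proof of Proposition 3

*Lower bound.* Repeat §A.5 with $\delta=h^s$. Since $s<\nu$, we still have $R_\varepsilon\to\infty$, and $f$ is $C^s$. The checks of (1) and (3) are unchanged.

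On the modified balls, for $k\le s$, the derivatives of order $k$ of the functions being glued are
$$O(\delta^{1-k/\nu})=O(\delta^{1-k/s})=O(h^{s-k}).$$
The derivatives of order $k$ of the cutoffs are $O(h^{-k})$. By the Leibniz rule, $g_z$ has bounded derivatives of order $s$. The counting argument then gives
$$n\gtrsim R_\varepsilon^d=h^{s\gamma/2-d}\asymp N^{1-s\gamma/(2d)}.$$

*Upper bound.* Piecewise polynomial interpolation on a grid of $O(m)$ points gives a function $\hat g$ with $\|\hat g-g\|_\infty\le e:=Cm^{-s/d}$. Draw $\lceil4KN\rceil$ uniform proposals. With probability at least $0.98$, one of them is $\varepsilon$-optimal.

Train the proposals with $\hat g\le\inf\hat g+2e+\varepsilon$, and return the best. These include every $\varepsilon$-optimal proposal, and they all have gap at most $4e+\varepsilon$. Their expected number is therefore $O(1+Nm^{-s\gamma/(2d)})$. Take $m=N^{2d/(2d+s\gamma)}$ and apply Markov's inequality. ∎
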